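# Monte Carlo rates are optimal for black-box evaluation of self-concordant barriers with polynomial parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a self-concordant barrier with parameter polynomial in $n$ is assigned, in any way, to each convex body in $\mathbb R^{n+1}$ given by an oracle. We prove that computing its value or gradient within $\delta$ takes, in the worst case, $\delta^{-2}/\mathrm{poly}(n)$ oracle calls for a randomized algorithm and $\delta^{-1}/\mathrm{poly}(n)$ calls for a quantum one. This holds for every fixed $\gamma\in(0,1)$, large $n$ and $\exp(-n^{1-\gamma})\le\delta\le1/\mathrm{poly}(n)$, provided that the barrier does not depend on the random choices of the algorithm. Known volume algorithms attain both exponents for the universal barrier of Nesterov and Nemirovsky. In particular, no such assignment can be evaluated with a number of calls polynomial in $n$ and $\ln(1/\delta)$.

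## Section 0. Introduction

Several constructions now supply an arbitrary convex body with a self-concordant barrier whose parameter is of the order of the dimension. The first was the universal barrier of Nesterov and Nemirovsky [NN. 1989], whose sharp parameter was found in [LY. 2021]. It was followed by the canonical barrier [Hi. 2014] and the entropic barrier [BE. 2014], [Ch. 2021]. Each is defined by a high-dimensional integral or a partial differential equation. The integrals can be estimated by sampling [AH. 2016], [BK. 2018], at a cost that grows as a power of the inverse accuracy.

In [NN. 1989] a procedure is called polynomial if its cost is polynomial in the dimension and in the *logarithm* of the inverse accuracy. That paper observes that its universal barrier is not usable in general, and builds a calculus of explicit barriers for structured sets. Is the difficulty peculiar to the known constructions? A body has a great many barriers. One might hope that, with a parameter such as $n^{100}$, some of them can be computed in polynomial time from the oracle that suffices for the ellipsoid method.

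We show that this is impossible, even for randomized and quantum algorithms, and we find the exact exponent of the accuracy. For $\exp(-n^{1-\gamma})\le\delta\le1/\mathrm{poly}(n)$, the cheapest choice of barriers with polynomial parameter costs $\delta^{-2}$ randomized calls and $\delta^{-1}$ quantum calls, up to polynomial factors in $n$. In this sense the universal barrier is already optimal. The hard bodies are smooth, arbitrarily small perturbations of a truncated paraboloid.

The closest published lower bounds concern one prescribed quantity, such as a volume [BF. 1987], [CCHLWW. 2023] or a mean [NW. 1999]. Here the designer of the algorithm chooses the quantity, and it may depend on the body discontinuously and without any symmetry. There are also lower bounds for deterministic smoothing of nonconvex Lipschitz functions [JKLSZ. 2023], [Ko. 2026]. They rest on the hardness of optimizing those functions, whereas optimization over our bodies is easy.

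The result has three limits. It concerns oracles, and not bodies with an explicit description. The barrier must be determined by the input, and not by the coins of the algorithm. Finally, it does not exclude path-following methods that use rough randomized estimates.

Section 1 states the theorem and passes from barriers to their Legendre transforms. Section 2 shows that any functional which can be estimated faster than the above rates is nearly determined by a few small pieces of its input. Section 4 shows that the Legendre transforms cannot have this property. It uses a fact about Gaussian measures proved in Section 3.

Below $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Balls $B(y,r)$ and $r$-neighbourhoods are closed. The dimension $n$ is large, and $\mathrm{poly}(n)$ means $n^{O(1)}$ with an exponent depending only on the constant $a$ of Theorem 1.1. We write T., P., L. for Theorem, Proposition, Lemma. Proofs are collected at the end of each section, and each proof numbers its own formulae.

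## Section 1. Barrier rules and the main result

**1.1. Bodies, barriers and oracles.** A *$\vartheta$-self-concordant barrier* for a convex body $G$ is a convex $C^3$ function $F$ on $\operatorname{int}G$ that tends to $\infty$ at the boundary and satisfies
$$|D^3F[h,h,h]|\le2(D^2F[h,h])^{3/2},\qquad (DF[h])^2\le\vartheta\,D^2F[h,h].$$
Let $w\in\operatorname{int}G$, $\tilde w\in G$, $0\le s<1$ and $q=\sup\{t: w\pm th\in G\}$. By [NN. 1989, Proposition 3.2],
$$q^{-2}\le D^2F(w)[h,h]\le(1+3\vartheta)^2q^{-2},\tag{1.1}$$
$$DF(w)[\tilde w-w]\le\vartheta,\qquad F(w+s(\tilde w-w))\le F(w)-\vartheta\ln(1-s).\tag{1.2}$$
Moreover, the Legendre transform of the sum of $F$ and a convex quadratic form is finite everywhere and satisfies the same third-order inequality [NN. 1989, Propositions 1.1, 1.3].

Fix $\eta\in(0,1/4]$. Let $\mathcal F$ consist of the $C^\infty$ functions $f$ on $\mathbb R^n$ with $|f(z)-|z|^2/2|\le\eta$ and $\|f''(z)-I\|\le\eta$ for all $z$. Put
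$$G_f=\{(z,t): f(z)\le t\le1\}\subset\mathbb R^{n+1}.$$

**Definition 1.1.** A *barrier rule* with parameter $\vartheta$ is any map that assigns to each $f\in\mathcal F$ a $\vartheta$-self-concordant barrier $F_f$ for $G_f$.

An algorithm learns about $f$ by calls of two kinds.

- A *local call* names a point $z$, and possibly other data. Its answer is any information determined by the call and by the germ of $f$ at $z$. This covers all derivatives of $f$, as well as membership and separation for $G_f$.
- A *support call* names a linear form. Its answer is any information determined by the call and by the maximum of the form over $G_f$.

A quantum algorithm makes calls in superposition, with finite but arbitrarily large sets of calls and answers. Computation between calls is free.

**1.2. Main result.**

**Theorem 1.1.** For every $a\ge1$ there is $d$ such that the following holds for all $\gamma\in(0,1)$, $\eta\in(0,1/4]$ and $n\ge n_0(a,\gamma,\eta)$. Let
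$$\exp(-n^{1-\gamma})\le\delta\le n^{-d},$$
and take any barrier rule with parameter $\vartheta\le n^a$. Suppose that an algorithm computes $F_f(w)$ within $\delta$, with probability at least $2/3$, for every $f\in\mathcal F$ and every $w\in G_f$ at distance at least $n^{-d}$ from the boundary. Then in the worst case it makes

(i) more than $n^{-d}\delta^{-2}$ calls, if it is randomized;

(ii) more than $n^{-d}\delta^{-1}$ calls, if it is quantum.

The same bounds hold for computing the gradient $F_f'(w)$ within $\delta$. ■

**Comments.** Neither exponent of $\delta$ can be improved. The universal barrier is the logarithm of the volume of the polar of $G_f$ with respect to $w$, and its parameter is $n+1$ [LY. 2021]. This polar lies between balls of radii $1/4$ and $n^d$, and membership in it is decided by one support call. So its volume can be found with relative error $\delta$ by $\mathrm{poly}(n)\delta^{-2}$ randomized calls [LV. 2006] or by $\mathrm{poly}(n)\delta^{-1}$ quantum calls [CCHLWW. 2023]. Logarithmic factors are absorbed because $\delta\ge e^{-n}$. The gradient is a fixed multiple of the centroid of the polar, whose coordinates are, after a shift, ratios of such volumes.

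**1.3. The conjugate family.** Put $R=n^{a+1}$ and $\mathfrak B=B(0,3nR)$, and fix $x_0$ with $|x_0|=8nR$. Let $\mathcal D$ be the space of $C^\infty$ functions supported in $\mathfrak B$. Set
$$\|\varphi\|_{(r)}=\sup\max\{r^{-2}|\varphi|,\ r^{-1}|\varphi'|,\ \|\varphi''\|\},\qquad \mathcal U(\eta)=\{u\in\mathcal D:\|u\|_{(R)}\le\eta\}.$$
This norm is nonincreasing in $r$.

Let $T=(20nR)^2$. With $u\in\mathcal U(\eta)$ we associate $f=|z|^2/2+u$ and $G=\{(z,t):f(z)\le t\le T\}$. The function $T^{-1}f(\sqrt T\,\cdot)$ belongs to $\mathcal F$. So, after a linear change of variables, a barrier rule gives a barrier for $G$, and we may speak of oracle calls to $u$.

**Proposition 1.1.** A barrier rule with $\vartheta\le n^a$ induces $C^3$ functions $\Phi_u$ on $\mathbb R^n$, $u\in\mathcal U(\eta)$. They have a common Lipschitz constant, satisfy $\Phi_u(x_0)=|x_0|^2/4$, and have the following properties.

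(i) $0\preceq\Phi_u''\preceq I$ and $|D^3\Phi_u[h,h,h]|\le2|h|^3$.

(ii) If $x\in\mathfrak B$ and $u$ is constant near $x/2$, then $|\Phi_u(x)-|x|^2/4+u(x/2)|\le R$.

(iii) Let an algorithm as in T.1.1 make $Q\ge1$ calls, with $d$ large enough, and let $|x|\le8nR$. Then an algorithm of the same type estimates $\Phi_u(x)$ within $\mathrm{poly}(n)\delta$, with probability $0.99$, by $\mathrm{poly}(n)Q$ calls. In the gradient case the same is true of $\Phi_u'(x)$. ■

**1.4. Proofs.**

*1.4.1. Proposition 1.1.* 1°. Let $F$ be the barrier for $G$. Put
$$P_x(z,t)=F(z,t)+|z|^2/2+t-x^Tz,\qquad \Phi_u(x)=c_u-\min P_x,$$
where $c_u$ is fixed by the condition at $x_0$. Up to a constant, $\Phi_u$ is the Legendre transform of $F+|z|^2/2$ at $(x,-1)$. Its gradient is the $z$-part of the minimizer of $P_x$, and so is uniformly bounded. Its Hessian is the $z$-block of the inverse of a matrix $\succeq\operatorname{diag}(I,0)$, and so is $\preceq I$. The third-order inequality now gives (i).

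2°. Let $w_0=(0,T/8)$. For each $w\in G$ the point $w_0-(w-w_0)/10$ lies in $G$. By (1.2) and convexity,
$$F\ge F(w_0)-10\vartheta.\tag{1}$$
Let $|x|\le8nR$, and let $u$ be constant near $x/2$. The convex function $P_x-F$ attains its minimum $m=u(x/2)-|x|^2/4$ over $G$ at $\bar w=(x/2,f(x/2))$. At the point $\bar w+(w_0-\bar w)/T$ it is at most $m+1$, and $F\le F(w_0)+\vartheta\ln T$ there. Hence
$$|\min P_x-F(w_0)-m|\le\vartheta(10+\ln T)+1\le R/2.$$
Applying this at $x$ and at $x_0$ gives (ii).

3°. Call $w=(z,t)$ *safe* if $t-f(z)\ge1/4$ and $P_x(w)\le P_x(w_0)+1$. By (1), the second condition forces $t\le T/2$. So safe points are at distance at least $1/\mathrm{poly}(n)$ from $\partial G$.

A point satisfying only the second condition becomes safe when $t-f(z)$ is raised into $[1/4,1/2]$. Indeed, consider $\phi(s)=F(z,f(z)+s)$ on $(0,l)$, where $l=T-f(z)\ge T/2$. By (1.1) and (1.2), $\phi''(s)\ge s^{-2}$ and $\phi'(l/2)\le2\vartheta/l$. Thus $\phi'(s)\le(2\vartheta+2)/l-1/s\le-1$ for $s\le1/2$, and this correction does not increase $P_x$.

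By (1.1) and (1.2) there are $\mu^{-1},\Lambda\le\mathrm{poly}(n)$ such that $P_x''\succeq\mu I$ everywhere, and $P_x''\preceq\Lambda I$ within distance $(|P_x'(w)|+1)/\Lambda$ of each safe $w$. Start at $w_0$ and make gradient steps with step size $1/\Lambda$, each followed by the correction if needed. If the gradients have error at most $e\le1$, the gap $\Delta=P_x-\min P_x$ obeys
$$\Delta_{k+1}\le(1-\mu/\Lambda)\Delta_k+e^2/(2\Lambda).$$
In the gradient case $e=\mathrm{poly}(n)\delta$. In the value case, difference quotients with step $\sqrt\delta$ give $e=\mathrm{poly}(n)\sqrt\delta$. For large $d$ all iterates are safe, and all evaluation points are among those allowed in T.1.1. Since $\ln(1/\delta)\le n$, the gap is at most $e^2/\mu$ after $\mathrm{poly}(n)$ steps.

This yields $\min P_x$ within $\mathrm{poly}(n)\delta$ in the value case, and the minimizer within $\mathrm{poly}(n)\delta$ in the gradient case. In the value case we do the same at $x_0$. Taking medians of repeated evaluations gives the required probability. ■

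## Section 2. Estimation beyond the Monte Carlo rate

**2.1. Functions of bits.** The average of many bits can be estimated within about $Q^{-1/2}$ by $Q$ classical queries, and within about $Q^{-1}$ by $Q$ quantum queries. The next theorem says that a function which can be estimated much more accurately is nearly determined by a few of its bits. No symmetry or monotonicity is assumed.

**Theorem 2.1.** Let $g:\{0,1\}^M\to\mathbb R$ be estimated within $\delta$, with probability $0.99$ on every input, by $Q\ge1$ queries. Then there is a string $\zeta$ with at most $500Q^3$ zeros such that

(i) $|g(\zeta)-g(0)|\le12\sqrt Q\,\delta$, if the algorithm is randomized;

(ii) $|g(\zeta)-g(0)|\le98Q\delta\,(1+\log_{4/3}M)$, if it is quantum. ■

The proof of (i) fixes frequently queried bits, an idea taken from [IR. 1989]. The proof of (ii) iterates the spectral adversary bound.

**2.2. Certificates.** An *$r$-cutoff* is a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ with $|\chi'|\le12/r$ and $\|\chi''\|\le64/r^2$. These functions form a convex set that contains $1$ and is invariant under $\chi\mapsto1-\chi$. By the product rule,
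$$\|\chi\varphi\|_{(r)}\le100\|\varphi\|_{(r)}.\tag{2.1}$$

**Lemma 2.1.** Every set $A\subset\mathbb R^n$ has an $r$-cutoff that equals $1$ on $A$ and is supported in the $r$-neighbourhood of $A$. ■

From now on $b=10^{-5}\eta$.

**Definition 2.1.** Let $g:\mathcal U(\eta)\to\mathbb R$, $u\in\mathcal U(b)$ and $r\le R$. A finite set $Y\subset\mathbb R^n$ is an *$(r,\Delta)$-certificate* for $g$ at $u$ if $|g(u+\varphi)-g(u)|\le\Delta$ for every $\varphi\in\mathcal D$ with $\|\varphi\|_{(r)}\le b$ that vanishes on the $r$-neighbourhood of $Y$.

For total Boolean functions, small randomized complexity implies small certificates [Ni. 1991]. We need the following analogue.

**Proposition 2.1.** Let $g:\mathcal U(\eta)\to\mathbb R$ be estimated within $\delta$, with probability $0.99$, by $Q\ge1$ oracle calls. Let $u\in\mathcal U(b)$ and $1/n\le r\le R$. Then $g$ has an $(r,\Delta)$-certificate at $u$ with at most $\mathrm{poly}(n)Q^7$ points. Here $\Delta=\mathrm{poly}(n)\sqrt Q\,\delta$ in the randomized case and $\Delta=\mathrm{poly}(n)Q\delta$ in the quantum case. ■

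**2.3. Proofs of the results.**

*2.3.1. Theorem 2.1.(i).* Consider input distributions in which some bits are fixed, and the others are independent and equal $1$ with probability $\sin^2\theta$. Call such a distribution *$v$-good* if the output is within $v$ of $g(0)$ with probability at least $0.9$. With no fixed bits and $\theta=0$, the distribution is $\delta$-good.

Take a $v$-good distribution and increase $\theta$ by $\Delta\theta\le0.4/\sqrt Q$. A run reads at most $Q$ free bits. The law of $Q$ such bits changes in total variation by at most $(1-\cos^{2Q}\Delta\theta)^{1/2}\le0.4$. So the output is still within $v$ of $g(0)$ with probability at least $1/2$.

Now draw an input, run the algorithm $100Q$ times independently, and fix all the bits that were read. Conditionally on these runs, the other bits keep their product law. Make two more runs on the same input. Let $\pi_i$ be the probability that a run on this input reads bit $i$. The two runs read a common free bit with probability at most
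$$\mathbb E\sum_i\pi_i^2(1-\pi_i)^{100Q}\le\mathbb E\sum_i\frac{\pi_i}{100Q}\le0.01.$$
Their outputs differ by more than $2\delta$ with probability at most $0.02$.

For the second run, resample the free bits read by the first. This alters the second run with probability at most $0.01$, and makes the two outputs conditionally independent. With probability at most $0.03$, the first output is within $v$ of $g(0)$ while the second is not within $v+2\delta$. The first of these events has probability at least $1/2$. So some outcome of the fixing is a $(v+2\delta)$-good distribution.

After at most $5\sqrt Q$ such steps we have $\theta=\pi/2$, and at most $500Q^3$ bits are fixed. The distribution is then a single string $\zeta$, and $|g(\zeta)-g(0)|\le(10\sqrt Q+2)\delta$. ■

*2.3.2. Theorem 2.1.(ii).* We use the adversary bound [BSS. 2003], [HLS. 2007] in the following form. Suppose that $Q$ quantum queries distinguish the strings of $X$ from those of $Y$ with error at most $0.01$. Then every nonnegative $Y\times X$ matrix $\Gamma$ satisfies $\|\Gamma\|\le3Q\max_i\|\Gamma_i\|$. Here $\Gamma_i$ retains only the entries whose two strings differ in bit $i$.

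Suppose that $M\ge288Q^2$, and put
$$s=\frac1{6Q},\qquad E=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad W=(I+sE)^{\otimes M}.$$
Let $A_k=\{\zeta:|g(\zeta)-g(0)|\le2k\delta\}$. Let $\Pi_k$ be the coordinate projector onto $A_k$, and put $N_k=\|W\Pi_k\|$. Then $1\le N_k\le e^{sM}$.

The algorithm distinguishes $A_k$ from the complement of $A_{k+1}$. Take $\Gamma=(I-\Pi_{k+1})W\Pi_k$. Since $E^2=0$, we have $\Gamma_i=s(I-\Pi_{k+1})E_iW\Pi_k$, where $E_i$ acts as $E$ on the $i$-th factor. So $\|\Gamma\|\le3QsN_k=N_k/2$, and
$$\|W^T\Pi_{k+1}\|\ge\|\Pi_{k+1}W\Pi_k\|\ge N_k/2.\tag{1}$$
A computation with $2\times2$ matrices gives
$$W^TW=\Omega\,WW^T\Omega,\qquad\Omega=\operatorname{diag}\big((1+s^2)^{M/2-|\zeta|}\big),\tag{2}$$
where $|\zeta|$ is the number of ones.

Suppose that all strings of $A_{k+1}$ have at most $M/4$ ones. For $v$ supported on $A_{k+1}$, (2) gives $|W\Omega^{-1}v|=|W^Tv|$, while $|\Omega^{-1}v|\le(1+s^2)^{-M/4}|v|$. Since $Ms^2\ge8$, (1) yields
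$$N_{k+1}\ge\tfrac12(1+s^2)^{M/4}N_k\ge e^{Ms^2/8}N_k.$$
This can happen for at most $8/s=48Q$ successive values of $k$. Hence $A_{49Q}$ contains a string with more than $M/4$ ones.

Fix these ones and repeat the argument on the remaining bits, until fewer than $288Q^2$ remain. Each round changes $g$ by at most $98Q\delta$. ■

*2.3.3. Lemma 2.1.* We use the regularization of [LL. 1986]. For empty $A$ take $\chi=0$. Otherwise let $\varrho=r/4$, let $\tilde A$ be the $(r/2)$-neighbourhood of $A$, and put
$$p=(1-\operatorname{dist}(\cdot,\tilde A)^2/\varrho^2)_+,\qquad g(x)=\inf_y\{p(y)+2|x-y|^2/\varrho^2\}.$$
The function $g-2|x|^2/\varrho^2$ is concave. Since $p+|y|^2/\varrho^2$ is convex, so is
$$g(x)+2|x|^2/\varrho^2=\inf_y\{p(y)+|y|^2/\varrho^2+|2x-y|^2/\varrho^2\}.$$
Hence $g'$ is Lipschitz with constant $64/r^2$. As $0\le g\le1$, we get $|g'|\le\sqrt{128}/r$. Moreover, $g=1$ within distance $r/4$ of $A$, and $g=0$ beyond distance $3r/4$. It remains to mollify at radius $r/4$. ■

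*2.3.4. Proposition 2.1.* 1°. We *locate* a local call at its point $z$. A support call for a nonnegative multiple of $t$ has a known answer. For any other form $c$, the maximizer $w=(z,t)$ is unique and lies on the graph of $f$, and we locate the call at $z$. A change of $u$ whose support avoids the location does not change the answer.

Let $\sup|f-\tilde f|\le h$. Then the two locations $z,\tilde z$ of a support call satisfy
$$|z-\tilde z|\le2\sqrt h.\tag{1}$$
Indeed, by symmetry we may assume that $c^T\tilde w\ge c^Tw$. By optimality, $c=\lambda(f'(z),-1)+\mu(0,1)$ with $\lambda>0$, $\mu\ge0$ and $\mu(T-t)=0$. Strong convexity then gives $0\le c^T(\tilde w-w)\le\lambda(h-|\tilde z-z|^2/4)$.

For an input $v$, let $m_v(S)$ be the expected number of calls located in $S$. In the quantum case, let it be the total query magnitude of these calls. Changing their answers moves the final state by at most $2\sqrt{Qm_v(S)}$ [BBBV. 1997]. So in both cases the measure $\nu_v=100Qm_v$ has mass at most $100Q^2$, and
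$$\nu_v(\operatorname{supp}(\tilde v-v))<1\ \Longrightarrow\ |g(\tilde v)-g(v)|\le2\delta.\tag{2}$$

2°. Put $\varrho=r/12$. Take $n+1$ tilings by cubes of side $l=\varrho/\sqrt n$, the $k$-th being shifted by $kl/(n+1)$ in every coordinate. For a given point, each coordinate is closer than $l_0=l/(2n+2)$ to the walls of at most one tiling. So in some tiling the point is at distance at least $l_0$ from all walls.

In each cube take a product bump that equals $1$ at distance $\ge l_0$ from the walls and $0$ at distance $\le l_0/2$. Dividing by the sum of all bumps gives a partition of unity $\{\omega_i\}$ with these properties:

- the supports have diameter at most $\varrho$, and at most $e^{\mathrm{poly}(n)}$ of them meet $\mathfrak B$;
- a ball of radius $l_0/3$ meets at most $n+1$ supports;
- multiplication by any partial sum of the $\omega_i$ increases $\|\cdot\|_{(\varrho)}$ by a factor at most $\mathrm{poly}(n)$.

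3°. Let $\|\varphi\|_{(r)}\le b$, so that $\|\varphi\|_{(\varrho)}\le144b$. Put $k_0=500(2(n+1)Q)^3$, and let $N=\mathrm{poly}(n)$ be a large integer. Define
$$u_0=u+\varphi,\qquad \psi_m=(1-\chi_m)\varphi/N,\qquad u_{m+1}=u_m-\psi_m\quad(0\le m<N),$$
where $\chi_m$ is the $\varrho$-cutoff of $H_m=\{y:\nu_{u_m}(B(y,\varrho))\ge1/k_0\}$. Each $u_m$ is $u$ plus a $\varrho$-cutoff times $\varphi$, so $\|u_m\|_{(R)}\le14401b$.

Consider the functions $u_{m+1}+\sum_i\zeta_i\omega_i\psi_m$, with one bit $\zeta_i$ for each $i$ such that $\omega_i\psi_m\not\equiv0$. For large $N$ they all lie in $\mathcal U(\eta)$. Also, by (1), the location of a given call varies over them by less than $l_0/4$. So a call can be simulated by $n+1$ bit queries, or by twice as many in the quantum case.

Apply T.2.1 to $g$ as a function of these bits. The resulting string gives a function that differs from $u_m$ only on at most $k_0$ supports. Each of these supports contains a point outside $H_m$, and so has $\nu_{u_m}$-mass less than $1/k_0$. By (2),
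$$|g(u_{m+1})-g(u_m)|\le\mathrm{poly}(n)\sqrt Q\,\delta\quad\text{or}\quad\mathrm{poly}(n)Q\delta\tag{3}$$
in the two cases respectively.

4°. We have $u_N=u+\bar\chi\varphi$, where $\bar\chi$ is the average of the $\chi_m$. By a packing argument, $H_m$ is covered by $100Q^2k_0$ balls of radius $2\varrho$. So $\operatorname{supp}\bar\chi$ is covered by $k_1=100Q^2k_0N$ balls of radius $3\varrho$.

The set $H=\{y:\nu_u(B(y,6\varrho))\ge1/k_1\}$ does not depend on $\varphi$. It is covered by $100Q^2k_1$ balls of radius $12\varrho=r$. Let $Y$ be the set of their centres.

If $\varphi$ vanishes on the $r$-neighbourhood of $Y$, it vanishes on $H$. Then each of the $k_1$ balls on which $\varphi\not\equiv0$ has $\nu_u$-mass less than $1/k_1$. By (2), $|g(u_N)-g(u)|\le2\delta$. Adding the $N$ inequalities (3) completes the proof. ■

## Section 3. Predictable maps of a Gaussian vector

**3.1. From small scales to large ones.** In Section 4 we follow a point $y(x)$ of a certificate for $\Phi_u(x)$ as $x$ varies. The troublesome points are those which move with bounded speed and, at some small scale, stay near few places. We need to know that they also stay near few places at the large scale. The estimate must be uniform in the ratio of the two scales.

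Let $B_t$ be a standard Brownian motion in $\mathbb R^n$, and let $y:\mathbb R^n\to\mathbb R^n$ be a bounded Borel map. Call a point $v$ *$\rho$-heavy* if
$$\mathbb P\{|y(B_1)-v|\le\rho\sqrt n\}\ge e^{-\rho n}.$$
By packing, the $\rho$-heavy points are covered by at most $e^{\rho n}$ balls of radius $2\rho\sqrt n$.

**Theorem 3.1.** For all $K\ge1$ and $\rho\in(0,1)$ there is $\varepsilon=\varepsilon(K,\rho)\in(0,1)$ with the following property. Let $0<\alpha\le\beta\le\varepsilon$ and $1\le\ell\le\varepsilon\alpha n$. Let $q$ be a random point determined by the path up to time $1-\alpha$. Let $\mathcal C$ be a random list of at most $e^{\varepsilon n}$ points determined by the path up to time $1-\beta$. Then the event
$$|y(B_1)-q|\le K\sqrt{\alpha n},\quad\operatorname{dist}(y(B_1),\mathcal C)\le\varepsilon\sqrt{\beta n},\quad y(B_1)\text{ is not }\rho\text{-heavy}\tag{3.1}$$
has probability less than $e^{-\ell}$. ■

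**3.2. Proof of Theorem 3.1.** Suppose not. Put $X=B_1$, $X_t=B_{1-t}$ and $y=y(X)$. Let $A$ be the set of values of $X$ given which (3.1) has probability at least $e^{-\ell}/2$. Then $\mathbb P\{X\in A\}\ge e^{-\ell}/2\ge e^{-2\ell}$, and $y$ is not heavy on $A$. From now on we condition on $X\in A$, and we assume $\varepsilon\le\rho/16$. The entropy inequality for $|X|^2/4$ gives $\mathbb E|X|^2\le8\ell+2n\ln2\le2n$.

1°. There are random points $V$ and $\tilde V$ such that, with $I$ denoting mutual information,
$$|V-y|\le K\sqrt{\alpha n},\qquad I(V;X\mid X_{\alpha/2})\le4\ell,\tag{1}$$
$$|\tilde V-y|\le\varepsilon\sqrt{\beta n},\qquad I(\tilde V;X\mid X_{\beta/2})\le4\ell+\varepsilon n\le5\varepsilon n.\tag{2}$$
We use reverse hypercontractivity [Bo. 1982]. If $\xi,\xi'$ are standard Gaussian vectors with correlation in $[0,2^{-1/2}]$, and $0\le w\le1$, then
$$\exp\mathbb E\ln\mathbb E[w(\xi)\mid\xi']\ge(\mathbb E\sqrt w)^2\ge(\mathbb Ew)^2.$$
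Let $w$ be the probability of the second condition in (3.1) given $(X,X_\beta)$, and let $\pi=\mathbb E[w\mid X,X_{\beta/2}]$. Given $X$, the Gaussian vectors $X_\beta$ and $X_{\beta/2}$ have squared correlation $(1-\beta)/(2-\beta)\le1/2$. Also $\mathbb E[w\mid X]\ge e^{-2\ell}$. Hence $\mathbb E\ln(1/\pi)\le4\ell$.

The law of $\mathcal C$ given $(X,X_{\beta/2})$ depends only on $X_{\beta/2}$. Using fresh randomness, draw a list from this law conditioned on the second condition in (3.1). The conditioning costs relative entropy $\ln(1/\pi)$. So, given $X_{\beta/2}$, the list carries information at most $4\ell$ about $X$. Let $\tilde V$ be its point nearest to $y$. The index of this point adds at most $\varepsilon n$, which proves (2). The same argument for the list $\{q\}$ proves (1).

2°. Let $Z_\theta=\theta y+W_\theta$, where $W$ is an independent Brownian motion. Covariances below are conditional on $(X_t,Z_\theta)$. Put
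$$m_t=\mathbb E[y\mid X_t,Z_\theta],\qquad v_t=t^{-1}\mathbb E[X-X_t\mid X_t,Z_\theta],$$
$$H(t,\theta)=n^{-1}\,\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X\mid X_t,Z_\theta)\,\big\|\,N(X_t,tI)\big).$$
By the chain rule, $0\le nH(t,0)\le2\ell$ and $nH(t,\theta)=nH(t,0)+I(X;Z_\theta\mid X_t)$. Föllmer's entropy formula (see [Le. 2013]) and the I-MMSE formula [GSV. 2005] give
$$2nH(t,\theta)=\int_0^t\mathbb E|v_s|^2ds,\qquad2nH_\theta=\mathbb E|y-m_t|^2.\tag{3}$$
Introduce the matrices
$$\mathsf A=\theta\operatorname{Cov}(y),\qquad\mathsf B=t^{-1}\operatorname{Cov}(X),\qquad\mathsf C=(\theta/t)^{1/2}\operatorname{Cov}(y,X).$$
Then
$$-2n\theta^2H_{\theta\theta}=\mathbb E\|\mathsf A\|_2^2,\qquad-2nt^2H_{tt}=\mathbb E\|\mathsf B-I\|_2^2,\qquad2nt\theta H_{t\theta}=\mathbb E\|\mathsf C\|_2^2.\tag{4}$$
These follow from the standard filtering identity, familiar from stochastic localization [El. 2013]. If $S$ is observed in Gaussian noise at signal-to-noise ratio $\lambda$, then $\partial_\lambda\mathbb E\operatorname{tr}\operatorname{Cov}(U)=-\mathbb E\|\operatorname{Cov}(U,S)\|_2^2$. Here $Z_\theta$ observes $y$ at ratio $\theta$, and $X_t$ observes $X$ at ratio $1/t-1$. For the middle identity, differentiate
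$$\mathbb E|v_t|^2=\mathbb E|X|^2-n+n/t-t^{-2}\,\mathbb E\operatorname{tr}\operatorname{Cov}(X).$$

Thus $H$ is nonnegative and concave in each variable, so $p=H/(t\theta)$ is nonincreasing in each variable. By (1) and the bound $I(X;Z_\theta\mid V,X_{\alpha/2})\le\frac\theta2\mathbb E|y-V|^2$, we have $nH(\alpha/2,\theta)\le6\ell+\theta K^2\alpha n/2$. Put $P=K^2+1$. For $t\ge\alpha/2$ and $\theta\ge12\varepsilon$, concavity and (3) give
$$p(t,\theta)\le P,\qquad\mathbb E|y-m_t|^2\le2Ptn,\qquad\mathbb E|v_t|^2\le2P\theta n.\tag{5}$$

3°. We claim that
$$\mathbb E\|\mathsf C\|_*\le22Pt\theta n\qquad\text{if }t,\theta\ge12\varepsilon\text{ and }t\theta\ge\varepsilon.\tag{6}$$
Put $s=\beta/2$ and $\xi=X-X_s$. Let $O$ be the orthogonal polar factor of $\operatorname{Cov}(y,X)$. Since $\mathbb E[\xi\mid X,X_t,Z_\theta]=(s/t)(X-X_t)$,
$$\mathbb E\|\operatorname{Cov}(y,X)\|_*=(t/s)\,\mathbb E\langle y-m_t,O\xi\rangle.$$
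Write $y-m_t=(y-\tilde V)+(\tilde V-m_s)+(m_s-m_t)$, and let $\mathcal G=(X_t,X_s,Z_\theta)$. We bound the three contributions to the last expectation by the Cauchy inequality.

- Since $\mathbb E|\xi|^2=s^2\mathbb E|X|^2+s(1-s)n\le2sn$, the first is at most $2\varepsilon sn$.
- In the second, replace $\xi$ by $\bar\xi=\mathbb E[\xi\mid\mathcal G,\tilde V]$. A law with mean $\bar\xi$ has relative entropy at least $|\bar\xi|^2/(2s)$ with respect to $N(0,sI)$. Also, $\tilde V$ is independent of $\mathcal G$ given $(X,X_s)$. So (2) and (5) give $\mathbb E|\bar\xi|^2\le2sn(Ps\theta+5\varepsilon)$ and $\mathbb E|\tilde V-m_s|^2\le8Psn$. The contribution is at most $4sn\sqrt{P(Ps\theta+5\varepsilon)}$.
- In the third, replace $\xi$ by $\mathbb E[\xi\mid\mathcal G]=sv_s$. By (5), the contribution is at most $2Psn\sqrt{t\theta}$.

The sum is at most $11Psn(\sqrt\varepsilon+\sqrt{t\theta})$, which proves (6).

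4°. We show that $H(1,1)\le p_0:=\rho^2/16$ if $\varepsilon$ is small.

Let $c$ be a singular value of $\mathsf C$, with unit singular vectors $e,e'$. Then $c^2\le a_1a_2$, where $a_1=e^T\mathsf Ae$ and $a_2=e'^T\mathsf Be'$. For $0<\lambda\le1$ this implies
$$c^2\le\lambda c+4\lambda^{-2}a_1^2+(a_2-1)^2.$$
Indeed, this is clear if $c\le\lambda$. If $c>\lambda$ and $a_2\le2$, then $c^2\le c^4/\lambda^2\le4a_1^2/\lambda^2$. If $a_2>2$, then $c^2\le2a_1(a_2-1)$.

Sum over the singular values and use (4) and (6). In the range of (6), and for $1/2\le t/\theta\le2$, we get
$$H_{t\theta}\le11P\lambda+8\lambda^{-2}(|H_{tt}|+|H_{\theta\theta}|).\tag{7}$$

Suppose that $p(1,1)>p_0$. Let $\omega>0$ and $k_*=\lceil P/\omega\rceil$, and assume $12\varepsilon\le8^{-2k_*}$. The numbers $p(8^{-k},8^{-k})$, $0\le k\le k_*$, are nondecreasing and lie in $(p_0,P]$. So two consecutive ones differ by at most $\omega$. Hence on some square $[\tau/2,4\tau]^2$ within the range of (6),
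$$|H(t,\theta)-p_*t\theta|\le16\omega\tau^2,\qquad p_*>p_0.$$
The integral of $H_{t\theta}$ over $[\tau,2\tau]^2$ is therefore at least $(p_0-O(\omega))\tau^2$. By concavity, comparison with the chords over $[\tau/2,\tau]$ and $[2\tau,4\tau]$ gives $H_t(\tau,\theta)-H_t(2\tau,\theta)\le O(\omega)\tau$. So the integral of $|H_{tt}|$ over $[\tau,2\tau]^2$ is $O(\omega)\tau^2$, and the same holds for $|H_{\theta\theta}|$. Integrating (7), we obtain
$$p_0\le11P\lambda+O(\omega/\lambda^2)$$
with an absolute constant. This is false for $\lambda=p_0/(22P)$ and small $\omega$. These choices fix $\varepsilon(K,\rho)$.

5°. At $t=\theta=1$ we now have $I(X;Z_1)\le p_0n$ and $\mathbb E|y-m_1|^2\le2p_0n$. So $|y-m_1|\le\rho\sqrt n/2$ with probability at least $1/2$.

Let $\pi_*$ be the supremum of the probabilities that $y$ lies in a fixed ball of this radius. If $X$ and $Z_1$ were independent, the above event would have probability at most $\pi_*$. By data processing, $p_0n\ge\frac12\ln(1/\pi_*)-\ln2$.

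Now remove the conditioning. Since $\frac14e^{-2p_0n-2\ell}>e^{-\rho n}$, some ball of radius $\rho\sqrt n/2$ meets $y(A)$ and contains $y(B_1)$ with probability at least $e^{-\rho n}$. Every point of this ball is heavy, which contradicts the choice of $A$. ■

## Section 4. Conjugate families have no small certificates

**4.1. The statement.** Suppose that $\Phi_u(x)$ has small certificates. To compare two functions $u$ and $\hat u$, we splice them. The splice agrees with $\hat u$ near a certificate at $x$, and with $u$ near certificates at three nearby points. Smoothness in $x$ then forces $\Phi_{\hat u}(x)$ to be close to $\Phi_u(x)$.

The splice exists unless the certificates collide, and T.3.1 confines the collisions to a very small set. Repeating this over a sequence of scales, we change $u$ almost everywhere by much more than $R$ while hardly changing $\Phi_u(x)$. This contradicts P.1.1.(ii). The third derivative is needed only at the finest scale.

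**Theorem 4.1.** Fix $a,\gamma,\eta$, and let $n$ be large. Let $\Phi_u$, $u\in\mathcal U(\eta)$, have a common Lipschitz constant and satisfy P.1.1.(i),(ii). Then there are $x\in\mathfrak B$, $u\in\mathcal U(b)$ and $r\in[1/n,R]$ such that the functional $v\mapsto\Phi_v(x)$ has no $(r,1/n)$-certificate at $u$ with at most $\exp(n^{1-\gamma})$ points. ■

**4.2. Proofs of the results.**

*4.2.1. Theorem 4.1.* Suppose that all these certificates exist. Pass to a fine finite net in $\mathfrak B$ and use the common Lipschitz constant. This gives $(r,2/n)$-certificates $Y_r(u,x)$ that are Borel in $x$ and take finitely many values. Pad them to lists of exactly $Q=\lfloor\exp(n^{1-\gamma})\rfloor$ points, and extend them by a constant list for $x\notin\mathfrak B$. Write $\mathcal N(c,\sigma)$ for $N(c,\sigma^2I/n)$.

1°. *Parameters.* The following constants do not depend on $n$:
$$J=\lceil6(a+1)/\gamma\rceil,\qquad b_j=10^{-5}100^{-j}b,\qquad\kappa=2^{-J-9}b_J,\qquad K=12/\sqrt\kappa,$$
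$$\varepsilon_J=1/10,\qquad\rho_j=\varepsilon_{j+1}/5,\qquad\varepsilon_j=\varepsilon(K,\rho_j)/2\quad(j=J-1,\dots,0),$$
and $r_0=\kappa\varepsilon_0^3/1728$. Put
$$L=(R/r_0)^{1/J},\qquad N=\lceil L^2\rceil,\qquad r_j=r_0L^j,\qquad\sigma_j=Lr_j.$$
Then $r_J=R$ and $L\to\infty$, and $L\le n^{\gamma/5}$ for large $n$. Let $S_0=3r_0/\varepsilon_0$, and let $S_j=3r_j/K$ for $j\ge1$. For large $n$,
$$16/n+\min\{8S_j^2,32S_j^3\}\le\kappa r_j^2.\tag{1}$$
Finally, let $e_0=p_0=0$ and
$$e_{j+1}=N(e_j+\kappa r_j^2),\qquad p_{j+1}=N(p_j+5\exp(-n^{1-\gamma})).$$
Then $e_J\le2^{J+1}\kappa R^2=b_JR^2/256$ and $p_J\to0$.

Call a set *$j$-thin* if it is covered by at most $e^{\varepsilon_jn}$ balls of radius $\varepsilon_j\sigma_j$. We prove the following statement by induction.

$(\mathrm H_j)$ Let $c\in\mathbb R^n$ and $u,\varphi\in\mathcal D$, with $\|u\|_{(R)}\le2b_j$ and $\|\varphi\|_{(r_j)}\le b_j$. Then there is an $r_j$-cutoff $\chi$, with $j$-thin support if $j\ge1$, such that
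$$\mathbb P_{x\sim\mathcal N(c,\sigma_j)}\{|x|\le2nR,\ |\Phi_{u+\varphi}(x)-\Phi_{u+\chi\varphi}(x)|>e_j\}\le p_j.$$

For $j=0$ take $\chi=1$. Now assume $(\mathrm H_j)$ with $j<J$, fix $c$, and write $r=r_j$, $S=S_j$, $Y=Y_r$.

2°. *The exceptional set.* Let $x\sim\mathcal N(c,\sigma_{j+1})$ and $h\sim\mathcal N(0,S)$ be independent, and let $\|u\|_{(R)}\le2b_j$. For $i\in\{1,2,3\}$ and $k\le Q$, let $y_{ik}$ be the $k$-th point of $Y(u,x+ih)$.

Put $\sigma^2=\sigma_{j+1}^2+i^2S^2$, so that $\sigma\le2\sigma_{j+1}$. After multiplying all lengths by $\sqrt n/\sigma$, the point $y_{ik}$ is a bounded Borel function of the standard Gaussian vector $B_1=\sqrt n(x+ih-c)/\sigma$. Let $\Lambda(u)$ be the union over $i,k$ of the sets of its $\rho_j$-heavy points, taken in the original units. This set is covered by at most $3Qe^{\rho_jn}$ balls of radius $4\rho_j\sigma_{j+1}$.

We claim the following. If $\varphi\in\mathcal D$, $\|\varphi\|_{(r)}\le b_j$, and $\varphi$ vanishes on the $2r$-neighbourhood of $\Lambda(u)$, then
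$$\mathbb P\{|x|\le2nR,\ |\Phi_{u+\varphi}(x)-\Phi_u(x)|>e_j+\kappa r^2\}\le p_j+5\exp(-n^{1-\gamma}).\tag{2}$$

3°. *Collisions are rare.* Write $x=\tilde c+\xi$, where $\tilde c$ is Gaussian and $\xi\sim\mathcal N(0,\sigma_j)$ is independent of it. Apply $(\mathrm H_j)$ to $\tilde c,u,\varphi$ to get a cutoff $\chi$. To make this choice measurable, first round $\tilde c$ to a fine grid. This adds at most $\exp(-n^{1-\gamma})$ to the failure probability. Put $\psi=\chi\varphi$ and $\hat u=u+\psi$.

A *collision* occurs if some $y_{ik}$ is within $r$ of $\operatorname{supp}\psi$ and within $3r$ of a point of $Y(\hat u,x)$. Fix $i$, $k$ and the index of the latter point, and call that point $q$. In the units of 2°, the points $x$ and $\tilde c$ correspond to $B_{1-\alpha}$ and $B_{1-\beta}$, where
$$\alpha=i^2S^2/\sigma^2,\qquad\beta=(\sigma_j^2+i^2S^2)/\sigma^2.$$
The point $q$ is determined by $(\tilde c,x)$. The list $\mathcal C$ of centres of the balls covering $\operatorname{supp}\chi$ is determined by $\tilde c$. For $j\ge1$, a collision implies
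$$|y_{ik}-q|\le3r=KS,\qquad\operatorname{dist}(y_{ik},\mathcal C)\le\varepsilon_j\sigma_j+r\le2\varepsilon_j\sigma_j,\qquad y_{ik}\notin\Lambda(u).$$
After rescaling, this implies the event (3.1) with $\rho=\rho_j$. For $j=0$ we have $3r=\varepsilon_0S$, and we get (3.1) by taking $\beta=\alpha$ and $\mathcal C=\{q\}$ instead.

Take $\ell=3n^{1-\gamma}$. We have $\beta=O(L^{-2})\to0$, and $\alpha n$ is at least a constant times $nL^{-4}\ge n^{1-4\gamma/5}$. So T.3.1 applies for large $n$. A collision therefore has probability at most $3Q^2e^{-\ell}\le3\exp(-n^{1-\gamma})$. Also, $\mathbb P\{|h|>2S\}\le\exp(-n^{1-\gamma})$.

4°. *The splice.* Suppose that there is no collision, that $|h|\le2S$, and that $|x|\le2nR$. Then the points $x+ih$ lie in $\mathfrak B$. Let $\tilde\chi$ be the $r$-cutoff of the $r$-neighbourhood of $Y(\hat u,x)$, and put $\tilde u=u+\tilde\chi\psi$.

Then $\tilde u=\hat u$ on the $r$-neighbourhood of $Y(\hat u,x)$. Also $\tilde u=u$ on each ball $B(y_{ik},r)$, since either $\psi$ or $\tilde\chi$ vanishes on it. By (2.1), $\hat u\in\mathcal U(b)$, and both $\tilde u-u$ and $\tilde u-\hat u$ have $\|\cdot\|_{(r)}$-norm at most $10^4b_j\le b$. For $\Psi=\Phi_{\tilde u}-\Phi_u$, the certificates give
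$$|\Phi_{\tilde u}(x)-\Phi_{\hat u}(x)|\le2/n,\qquad|\Psi(x+ih)|\le2/n\quad(i=1,2,3).$$
By P.1.1.(i),
$$|\Psi(x+3h)-3\Psi(x+2h)+3\Psi(x+h)-\Psi(x)|\le\min\{2|h|^2,4|h|^3\}.$$
With (1), these inequalities yield $|\Phi_{\hat u}(x)-\Phi_u(x)|\le\kappa r^2$. Together with $(\mathrm H_j)$ and 3°, this proves (2).

5°. *The next scale.* Let $u,\varphi$ be as in $(\mathrm H_{j+1})$. Put
$$u_0=u+\varphi,\qquad u_{m+1}=u_m-(1-\chi_m)\varphi/N\quad(0\le m<N),$$
where $\chi_m$ is the $r_{j+1}$-cutoff of the $2r$-neighbourhood of $\Lambda(u_m)$. Each $u_m$ is $u$ plus an $r_{j+1}$-cutoff times $\varphi$. By (2.1),
$$\|u_m\|_{(R)}\le102b_{j+1}\le2b_j,\qquad\|u_{m+1}-u_m\|_{(r)}\le100b_{j+1}L^2/N\le b_j.$$
So (2) applies to each of the $N$ steps.

We arrive at $u_N=u+\chi\varphi$, where $\chi$ is the average of the $\chi_m$. Its support is covered by at most $3NQe^{\rho_jn}$ balls of radius $4\rho_j\sigma_{j+1}+2r+r_{j+1}$. For large $n$ it is therefore $(j+1)$-thin. Adding the errors and the failure probabilities gives $(\mathrm H_{j+1})$.

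6°. *The contradiction.* Let $a_*=b_JR^2/100$, and let $\varphi$ be $a_*$ times the $R$-cutoff of $B(0,2nR)$. Apply $(\mathrm H_J)$ with $c=0$ and $u=0$.

For $x\sim\mathcal N(0,\sigma_J)$, the point $x/2$ lies in a given ball of radius $\sigma_J/10$ with probability at most $(\sqrt e/5)^n$. So it lies in $\operatorname{supp}\chi$ with probability at most $(e^{0.6}/5)^n\to0$. Since $\sigma_J\le nR$ and $p_J\to0$, there is a point $x$ with
$$|x|\le2nR,\qquad x/2\notin\operatorname{supp}\chi,\qquad|\Phi_\varphi(x)-\Phi_{\chi\varphi}(x)|\le e_J\le a_*/2.$$
Near $x/2$ we have $\varphi=a_*$ and $\chi\varphi=0$. By P.1.1.(ii), the last difference is at least $a_*-2R$. Hence $b_JR^2/100\le4R$, which is false for large $n$. ■

*4.2.2. Theorem 1.1.* Suppose that a randomized algorithm makes at most $Q=\lfloor n^{-d}\delta^{-2}\rfloor$ calls, or a quantum one at most $Q=\lfloor n^{-d}\delta^{-1}\rfloor$ calls. In both cases $1\le Q\le\exp(2n^{1-\gamma})$.

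In the value case, combine P.1.1.(iii) with P.2.1. For all $x\in\mathfrak B$, $u\in\mathcal U(b)$ and $r\in[1/n,R]$, the functional $v\mapsto\Phi_v(x)$ has an $(r,\Delta)$-certificate $Y$ at $u$ with
$$\Delta\le\mathrm{poly}(n)\,n^{-d/2},\qquad|Y|\le\mathrm{poly}(n)\,Q^7.\tag{1}$$

In the gradient case we get such certificates for each coordinate of $\Phi_v'$ at each point of the segment $[x_0,x]$. The value $\Phi_v(x_0)$ does not depend on $v$, and $\Phi_v'$ is $1$-Lipschitz. So a Riemann sum with $\mathrm{poly}(n)$ nodes gives $\Phi_v(x)$ within $1/(4n)$. The union of the certificates at these nodes is a certificate for $\Phi_v(x)$. It satisfies (1), with $1/(2n)$ added to $\Delta$.

The exponents in (1) depend only on $a$. So we can choose $d=d(a)$ such that $\Delta\le1/n$ in both cases. For large $n$ we also have $|Y|\le\exp(n^{1-\gamma/2})$. This contradicts T.4.1, applied with $\gamma/2$ in place of $\gamma$. ■

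## References

[AH. 2016] Abernethy J., Hazan E. Faster convex optimization: simulated annealing with an efficient universal barrier. ICML 2016; arXiv:1507.02528.

[BBBV. 1997] Bennett C., Bernstein E., Brassard G., Vazirani U. Strengths and weaknesses of quantum computing. SIAM J. Comput. 26.

[BE. 2014] Bubeck S., Eldan R. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.

[BF. 1987] Bárány I., Füredi Z. Computing the volume is difficult. Discrete Comput. Geom. 2.

[BK. 2018] Badenbroek R., de Klerk E. Complexity analysis of a sampling-based interior point method for convex optimization. arXiv:1811.07677.

[Bo. 1982] Borell C. Positivity improving operators and hypercontractivity. Math. Z. 180.

[BSS. 2003] Barnum H., Saks M., Szegedy M. Quantum query complexity and semi-definite programming. CCC 2003.

[CCHLWW. 2023] Chakrabarti S., Childs A., Hung S.-H., Li T., Wang C., Wu X. Quantum algorithm for estimating volumes of convex bodies. ACM Trans. Quantum Comput. 4.

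[Ch. 2021] Chewi S. The entropic barrier is $n$-self-concordant. arXiv:2112.10947.

[El. 2013] Eldan R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23.

[GSV. 2005] Guo D., Shamai S., Verdú S. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory 51.

[Hi. 2014] Hildebrand R. Canonical barriers on convex cones. Math. Oper. Res. 39.

[HLS. 2007] Høyer P., Lee T., Špalek R. Negative weights make adversaries stronger. STOC 2007.

[IR. 1989] Impagliazzo R., Rudich S. Limits on the provable consequences of one-way permutations. STOC 1989.

[JKLSZ. 2023] Jordan M., Kornowski G., Lin T., Shamir O., Zampetakis M. Deterministic nonsmooth nonconvex optimization. arXiv:2302.08300.

[Ko. 2026] Kornowski G. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837.

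[Le. 2013] Lehec J. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Stat. 49.

[LL. 1986] Lasry J.-M., Lions P.-L. A remark on regularization in Hilbert spaces. Israel J. Math. 55.

[LV. 2006] Lovász L., Vempala S. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. J. Comput. System Sci. 72.

[LY. 2021] Lee Y.T., Yue M.-C. Universal barrier is $n$-self-concordant. Math. Oper. Res. 46; arXiv:1809.03011.

[Ni. 1991] Nisan N. CREW PRAMs and decision trees. SIAM J. Comput. 20.

[NN. 1989] Nesterov Ju.E., Nemirovsky A.S. Self-concordant functions and polynomial-time methods in convex programming. Central Economic and Mathematical Institute, USSR Academy of Sciences, Moscow.

[NW. 1999] Nayak A., Wu F. The quantum query complexity of approximating the median and related statistics. STOC 1999.
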